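\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\tf}[1]{\mathtt{#1}}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\VB}{\mathcal{V}(\mathbf{B})}
\newcommand{\nom}[1]{\mathscr{#1}}
\newcommand{\fix}{\curlywedge}
\newcommand{\supp}{\mathtt{supp}}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\atom}{\mathtt{atom}}
\newcommand{\abs}{\mathtt{abs}}
\newcommand{\Sg}{\mathrm{Sg}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{When Do Strong Nominal Models Distinguish Atoms?\\
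A Dichotomy for Theories of Finite Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard derivation rules for nominal algebra with fixed-point constraints are sound in strong nominal sets. For some equational theories, however, permutations act trivially on every strong model, so that the semantics identifies all atoms. We determine when this happens for the equational theory of an arbitrary finite algebra. Such a theory has a strong model that distinguishes atoms if and only if it has an infinite orbit-finite model, strong or not. Both are equivalent to the existence of an ordinary model with elements $u\neq v$ such that $t(u,v,u)=t(u,u,v)$ implies $t(u,u,v)=t(u,u,u)$ for every term $t$. When this condition fails, every nominal model with a non-trivial action violates strong support by cycles of all sufficiently large prime lengths. Deciding the condition from the operation tables is EXPTIME-complete, and takes polynomial time for idempotent algebras. We show by counter-examples that the equivalences do not extend to arbitrary theories.
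\end{abstract}

\section{Introduction}

Nominal algebra~\cite{GM} extends equational logic with \emph{atoms}, permutations of atoms and an \emph{abstraction} construct for binding. Its models are built on nominal sets~\cite{Pitts}, and its equations are guarded by freshness constraints. In the presence of commutative operators it is convenient to use instead \emph{fixed-point constraints} $\pi\fix t$, which say that the permutation $\pi$ leaves $t$ unchanged~\cite{AFN}.

Caires-Santos, Fern\'andez and Nantes-Sobrinho~\cite{CFN} showed that the usual rules for fixed-point constraints are unsound in nominal sets, and sound in the \emph{strong} nominal sets of Tzevelekos~\cite{Tz}. In a strong nominal set, a permutation fixes an element only if it fixes every atom in its support. They also observed that ground terms modulo commutativity do not form a strong nominal set, and proposed syntactic conditions on axioms to exclude this. Their later work~\cite{CFN2} changes the calculus in order to treat commutativity in all nominal sets.

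The ground term algebra is only one model, and we may ask what the \emph{other} strong models of a theory look like. There are always some, since any ordinary model can be given the trivial action, but these interpret all atoms by the same element. Whether there are more depends on the theory in a way that is not apparent from its axioms. Semilattices and median algebras have permutative axioms, and yet they have strong models in which all atoms are distinct. Distributive lattices and exclusive-or have none: their strong semantics validates $a=b$. We call a theory \emph{collapsing} if permutations act trivially on all its strong models. Which theories collapse?

To our knowledge this question has not been considered. Strong nominal sets serve as generators in variety theorems~\cite{MU} and as a representation for automata algorithms~\cite{Fuj}, rather than as carriers that must satisfy given equations. The closest result we know concerns another restriction on carriers. Building on Boja\'nczyk's nominal monoids~\cite{Boj}, Colcombet, Ley and Puppis~\cite{CLP} proved that a nominal group with finitely many orbits is finite.

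We answer the question for the equational theory of every finite algebra. This class contains the four theories just mentioned, and the equational theory of any finite-valued system of connectives. For these theories the two restrictions on carriers turn out to lead to the same answer. We obtain the following.
\begin{enumerate}
\item A characterisation: the theory of a finite algebra collapses iff none of its ordinary models contains an \emph{exclusive pair}. This is a condition on two elements and ternary terms that mentions no atoms (Theorem~\ref{thm:main}).
\item A proof that the same condition determines which finitely generated varieties contain an infinite orbit-finite nominal algebra.
\item A dichotomy for these theories. Either some strong model separates all $\alpha$-inequivalent ground terms over free symbols, or every model with a non-trivial action has, for each large prime $p$, an element fixed by a $p$-cycle of its support. In the second case the variable rule for fixed-point constraints is unsound in \emph{every} such model.
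\item Decision procedures: given the finite algebra, collapse is EXPTIME-complete. For idempotent algebras it has a structural description and is decidable in polynomial time.
\end{enumerate}
The proofs use tame congruence theory~\cite{HM} and the cyclic term theorem of Barto and Kozik~\cite{BK}.

\paragraph*{Organisation.} Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:collapse} introduces collapse and exclusive pairs, and states the main theorem. Its two directions are proved in Sections~\ref{sec:models} and~\ref{sec:symm}. Section~\ref{sec:decide} gives the algorithms. Section~\ref{sec:disc} presents applications and limits of the results, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Syntax.} We follow the notation of~\cite{CFN}. Let $\A$ be a countably infinite set of atoms, and let $\Sigma$ be a finite signature. Permutations $\pi$ of $\A$ are required to have a finite domain $\dom(\pi)=\{a\mid\pi(a)\neq a\}$. Nominal terms are given by
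\[ t::= a\mid \pi\cdot X\mid [a]t\mid \tf f(t_1,\dots,t_n), \]
where $X$ is a variable and $\tf f\in\Sigma$. A term is \emph{ground} if it has no variables, and \emph{first-order} if it uses only variables and symbols of $\Sigma$.

\paragraph{Judgements and Theories.} A context $\Upsilon$ is a finite set of constraints $\pi\fix X$. Judgements have the form $\Upsilon\vdash\pi\fix t$ or $\Upsilon\vdash t=t'$. A theory $\T=(\Sigma,Ax)$ has a set $Ax$ of equality judgements as axioms. It is \emph{first-order} if these have empty contexts and first-order terms. The only derivation rule we shall mention is
\[
\frac{\dom(\rho^{-1}\circ\pi\circ\rho)\subseteq\bigcup\{\dom(\pi')\mid \pi'\fix X\in\Upsilon\}}{\Upsilon\vdash\pi\fix\rho\cdot X}\ (\fix\mathbf{var}).
\]

\subsection{Nominal Sets and Algebras}

A \emph{nominal set} is a set with an action of the permutations in which each element $x$ has a finite support, that is, a finite set of atoms whose pointwise stabiliser fixes $x$. There is a least such set, $\supp(x)$. We have $\supp(\pi\cdot x)=\pi(\supp(x))$, and equivariant maps do not enlarge supports~\cite{Pitts}. A nominal set is
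\begin{itemize}
\item \emph{strong} if $\pi\cdot x=x$ implies that $\pi$ fixes $\supp(x)$ pointwise;
\item \emph{discrete} if the action is trivial, that is, all supports are empty;
\item \emph{orbit-finite} if it has finitely many orbits.
\end{itemize}
An infinite orbit-finite set is not discrete, and its supports have bounded size.

\begin{example}\label{ex:strong}
The set $\A^*$ of finite words of distinct atoms is strong. Every orbit of a strong nominal set embeds in it: if $\supp(x)=\{a_1,\dots,a_n\}$, send $\pi\cdot x$ to $\pi(a_1)\cdots\pi(a_n)$.

Finite products and disjoint unions of strong sets are strong. So is the set $[\A]\nom X$ of abstractions $\langle a\rangle x$~\cite[Ch.~4]{Pitts} when $\nom X$ is strong. Indeed, if $\pi$ fixes an abstraction, write it as $\langle a\rangle x$ with $a\notin\dom(\pi)$. Then $\pi\cdot x=x$, so $\pi$ fixes $\supp(x)$ pointwise.
\end{example}

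A \emph{nominal $\Sigma$-algebra} $\mathfrak M$ is a nominal set $M$ with an equivariant operation for each $\tf f\in\Sigma$, and with equivariant maps $\atom:\A\to M$ and $\abs:\A\times M\to M$ such that $a\notin\supp(\abs(a,x))$. Under a valuation of the variables, atoms are interpreted by $\atom$, abstractions by $\abs$, and $\pi\fix t$ holds if $\pi$ fixes the value of $t$. A judgement is valid in $\mathfrak M$ if every valuation satisfying its context satisfies its conclusion. A \emph{model} of $\T$ validates its axioms. We write $\Upsilon\vDash^s_\T t=t'$ for validity in all strong models.

\subsection{Finite Algebras}

Boldface letters denote ordinary algebras, without an action; terms evaluated in them are first-order. We write $\Sg$ for the generated subalgebra. A \emph{polynomial} is a term operation with some arguments fixed. An operation $f$ is \emph{idempotent} if $f(x,\dots,x)=x$, and an algebra is idempotent if all its operations are.

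\begin{definition}[Theory of a Finite Algebra]
For a finite $\Sigma$-algebra $\B$, the axioms of $\T_\B$ are all first-order identities true in $\B$. The \emph{variety} $\VB$ is the class of ordinary algebras satisfying them.
\end{definition}

Thus $\mathfrak M$ is a model of $\T_\B$ iff its underlying ordinary algebra is in $\VB$. Any other axiomatisation of $\VB$ has the same models. The free algebra of $\VB$ on $n$ generators is a subalgebra of $\B^{B^n}$. Hence each finitely generated member of $\VB$ is a quotient of a subalgebra of a finite power of $\B$, and is finite.

Let $\beta\prec\gamma$ be a \emph{covering pair} of congruences of a finite algebra $\alg C$, meaning that $\beta\subsetneq\gamma$ with no congruence strictly between them. A \emph{minimal set} is an inclusion-minimal set of the form $f(C)$, where $f$ is a unary polynomial with $f(\gamma)\not\subseteq\beta$. A \emph{trace} is an intersection of a minimal set with a $\gamma$-class that is not contained in a $\beta$-class. Hobby and McKenzie assign to $\beta\prec\gamma$ a \emph{type} in $\{1,\dots,5\}$, which is unchanged on factoring by a congruence below $\beta$~\cite[Ch.~5]{HM}. We need only the following properties.

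\begin{fact}[Hobby and McKenzie~\cite{HM}]\label{fact:tct}\
\begin{enumerate}
\item Each minimal set $U$ is the range of a unary polynomial $e$ with $e\circ e=e$. For $(x,y)\in\gamma\setminus\beta$ there is a unary polynomial $f$ with range $U$ and $(f(x),f(y))\notin\beta$ (Theorem~2.8).
\item Let $\beta$ be equality and $N$ a trace. Every trace is mapped bijectively onto $N$ by a unary polynomial. In type~$1$, every polynomial preserving $N$ depends, on $N$, on at most one variable. In type~$5$, $|N|=2$ and the restrictions of these polynomials are the polynomials of a semilattice on $N$ (Chapter~4 and Corollary~5.2).
\item In type~$2$, for every polynomial $q$ and all $y\mathrel\gamma y'$ and $z_i\mathrel\gamma z_i'$, if $q(y,\bar z)\mathrel\beta q(y',\bar z)$ then $q(y,\bar z')\mathrel\beta q(y',\bar z')$ (Theorem~5.7).
\item In types $3$ and $4$, each minimal set $U$ contains elements $0,1$ with $(0,1)\in\gamma\setminus\beta$, and there is a binary polynomial $\wedge$ with $0\wedge1=0$ and $0\wedge z=z$ for all $z\in U\setminus\{1\}$ (Lemma~4.17).
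\end{enumerate}
\end{fact}

A term $\kappa$ of arity $p\geq2$ is \emph{cyclic} for $\B$ if $\B$ satisfies $\kappa(X,\dots,X)=X$ and $\kappa(X_1,\dots,X_p)=\kappa(X_2,\dots,X_p,X_1)$.

\begin{fact}[Cyclic Terms]\label{fact:cyclic}
If $\B$ is finite and no finite member of $\VB$ has a covering pair of type~$1$, then $\B$ has a cyclic term of arity $p$ for every prime $p>|B|$.
\end{fact}

This combines two results. By~\cite[Lemma~9.4, Theorem~9.6]{HM}, $\B$ has an idempotent Taylor term $t$. Theorem~4.1 of~\cite{BK} then applies to the finite idempotent algebra $(B,t)$.

\section{Collapse of the Strong Semantics}\label{sec:collapse}

In this section we define collapse, explain what it means for validity, and state the condition that characterises it.

\subsection{Collapsing Theories}

We first note that strong models are the only ones available to a calculus with the rule $(\fix\mathbf{var})$.

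\begin{lemma}\label{lem:var}
A nominal $\Sigma$-algebra validates all conclusions of $(\fix\mathbf{var})$ iff it is strong.
\end{lemma}
\begin{proof}
Soundness in strong algebras is proved in~\cite{CFN}. Conversely, suppose $\pi\cdot x=x$ and $a\in\dom(\pi)$. Choose distinct $c,d\notin\supp(x)\cup\{a\}$. The valuation $X\mapsto x$ satisfies the context $\{\pi\fix X,(c\ d)\fix X\}$, from which the rule derives $(a\ c)\fix X$. So $(a\ c)$ preserves $\supp(x)$. As $c\notin\supp(x)$, also $a\notin\supp(x)$.
\end{proof}

\begin{definition}[Collapse]
A theory \emph{collapses} if all its strong models are discrete.
\end{definition}

For a collapsing first-order theory, nothing nominal remains in the semantics. Let $t^\circ$ be obtained from $t$ by deleting all permutations, replacing all atoms by one new constant, and replacing all abstractions $[a](-)$ by one new unary symbol.

\begin{lemma}
Let $\T$ be a collapsing first-order theory. Then every fixed-point judgement is valid in all strong models, and $\Upsilon\vDash^s_\T t=t'$ iff $t^\circ=t'^\circ$ follows from $Ax$ in ordinary equational logic.
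\end{lemma}
\begin{proof}
In a discrete model all fixed-point constraints hold. By equivariance, $\atom$ is constant and $\abs(a,x)$ does not depend on $a$. So the strong models are exactly the ordinary models of $Ax$ with an arbitrary extra constant and an arbitrary extra unary operation. Apply Birkhoff's completeness theorem.
\end{proof}

\subsection{Exclusive Pairs}

\begin{definition}[Exclusive Pair]
An ordered pair $(u,v)$ of distinct elements of an algebra is \emph{exclusive} if for every term $t(X,Y,Z)$,
\[ t(u,v,u)=t(u,u,v)\ \Longrightarrow\ t(u,u,v)=t(u,u,u). \]
\end{definition}

The condition depends only on $\Sg(u,v)$. Think of $u$ as a default value and of $v$ as a mark. A term cannot react to a mark in its second argument and to a mark in its third argument with the same non-default answer. The implication is a special case of McKenzie's strong term condition~\cite[Ch.~3]{HM}.

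\begin{example}\label{ex:pairs}\
\begin{enumerate}
\item In the semilattice $(\{0,1\},\wedge)$ and in the median algebra $(\{0,1\},\mathrm{majority})$, the pair $(0,1)$ is exclusive. Both operations preserve the relation $\{(0,0),(1,0),(0,1)\}$. So $t(0,1,0)$ and $t(0,0,1)$ are never both $1$, while $t(0,0,0)=0$.
\item A lattice has no exclusive pair. The terms $Y\wedge Z$ and $Y\vee Z$ would give $u\wedge v=u=u\vee v$, hence $u=v$.
\item An algebra with a \emph{Maltsev term}, that is, a term $m$ satisfying $m(X,Y,Y)=X=m(Y,Y,X)$, has no exclusive pair. Take $t=m(Y,X,Z)$.
\end{enumerate}
\end{example}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\B$ be a finite algebra and $\T=\T_\B=(\Sigma,Ax)$. The following are equivalent.
\begin{enumerate}
\item $\T$ does not collapse.
\item $\not\vDash^s_\T a=b$, where $a$ and $b$ are distinct atoms.
\item $\T$ has an infinite orbit-finite model, not necessarily strong.
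\item $\T$ has an orbit-finite strong model in which $\atom$ is injective.
\item For every finite signature $\Sigma'\supseteq\Sigma$, the theory $(\Sigma',Ax)$ has a strong model in which two ground terms over $\Sigma'\setminus\Sigma$ are equal iff they are $\alpha$-equivalent.
\item Some algebra in $\VB$ has an exclusive pair.
\end{enumerate}
If these conditions fail, then for every prime $p>|B|$ and every non-discrete model $\mathfrak M$ of $\T$, there are $w\in M$ and a $p$-cycle $\tau$ with $\tau\cdot w=w$ and $\dom(\tau)\subseteq\supp(w)$.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:symm}.

\section{Avoiding Collapse: Models from Exclusive Pairs}\label{sec:models}

Here no finiteness assumption is needed, except to obtain orbit-finite models. Let $(u,v)$ be an exclusive pair generating $\alg C$, and let $\nom X$ be an infinite strong nominal set. Permutations act by automorphisms on the power $\alg C^{\nom X}$, via $(\pi\cdot w)(x)=w(\pi^{-1}\cdot x)$. Let $\bar u$ be the constant function with value $u$, and let $\delta_x$ have value $v$ at $x$ and $u$ elsewhere. Define
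\[ W(\nom X)=\Sg\bigl(\{\bar u\}\cup\{\delta_x\mid x\in\nom X\}\bigr)\subseteq\alg C^{\nom X}. \]
Since $\pi\cdot\bar u=\bar u$ and $\pi\cdot\delta_x=\delta_{\pi\cdot x}$, this subalgebra is closed under the action. It satisfies all identities of $\alg C$.

\begin{lemma}\label{lem:W}
Each $w\in W(\nom X)$ takes one value, its \emph{default}, at all but finitely many points, and takes every other value at most once. Moreover, $W(\nom X)$ is a strong nominal set.
\end{lemma}
\begin{proof}
Write $w=s(\bar u,\delta_{x_1},\dots,\delta_{x_n})$ with the $x_i$ distinct. Outside the $x_i$, its value is $o=s(u,\dots,u)$. Suppose that $w(x_i)=w(x_j)$ with $i\neq j$. Obtain $t(X,Y,Z)$ from $s$ by putting $Y$ in the place of $\delta_{x_i}$, $Z$ in the place of $\delta_{x_j}$, and $X$ in all other places. Then $t(u,v,u)=w(x_i)=w(x_j)=t(u,u,v)$. By exclusivity this value is $t(u,u,u)=o$.

Let $E=\{x\mid w(x)\neq o\}$. As $w$ is injective on $E$, a permutation fixes $w$ iff it fixes each point of $E$. Since $\nom X$ is strong, this holds iff it fixes the finite set $\bigcup_{x\in E}\supp(x)$ pointwise.
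\end{proof}

\begin{theorem}\label{thm:models}
Let $\T=(\Sigma,Ax)$ be a first-order theory. Suppose that $\alg C$ satisfies $Ax$ and is generated by an exclusive pair. Then $\T$ satisfies condition (v) of Theorem~\ref{thm:main}. If $\alg C$ is finite, it also satisfies condition (iv).
\end{theorem}
\begin{proof}
For (iv), take $W(\A)$ with $\atom(a)=\delta_a$ and $\abs(a,w)=\bar u$. By Lemma~\ref{lem:W} it is strong, and two elements with the same default and the same range lie in the same orbit. So there are finitely many orbits.

For (v), let $\nom X=\A^*\times\mathbb N$, with the trivial action on $\mathbb N$, and let $M=W(\nom X)$. By Example~\ref{ex:strong}, the disjoint union
\[ \nom Z=\A+[\A]M+\sum_{\tf f\in\Sigma'\setminus\Sigma}M^{\mathrm{arity}(\tf f)} \]
is a countable strong nominal set. Embed its $k$-th orbit in $\A^*\times\{k\}$ and compose with $x\mapsto\delta_x$. This gives an equivariant injection $j:\nom Z\to M$. Put $\atom(a)=j(a)$ and $\abs(a,w)=j(\langle a\rangle w)$, and interpret each new symbol by the restriction of $j$ to its summand. The result is a strong model of $(\Sigma',Ax)$.

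We compare ground terms over $\Sigma'\setminus\Sigma$ by induction on size. As $j$ is injective, terms with equal values are the same atom, or applications of the same symbol, or both abstractions. Two applications of a symbol have equal values iff their arguments do. The terms $[a]g$ and $[a']g'$ have equal values iff $(a\ c)\cdot g$ and $(a'\ c)\cdot g'$ do, for an atom $c$ occurring in neither. These are the clauses defining $\alpha$-equivalence.
\end{proof}

\begin{example}
For semilattices and the pair $(0,1)$, the model $W(\A)$ is $\A\cup\{\bot\}$, with $a\wedge b=\bot$ for distinct atoms. The swapping $(a\ b)$ fixes $a\wedge b$, as commutativity requires, and the support of this element is empty.
\end{example}

\section{Forcing Collapse: Cyclic Symmetries}\label{sec:symm}

We now show that, in the absence of exclusive pairs, every non-discrete model of $\T_\B$ contains highly symmetric elements. We examine a finite subalgebra generated by renamings of one element, and distinguish cases according to the type of a suitable covering pair.

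\subsection{Local Structure}

\begin{lemma}\label{lem:15}
If a finite algebra has a covering pair of type $1$ or $5$, then one of its quotients has an exclusive pair.
\end{lemma}
\begin{proof}
After factoring we may assume that the pair is $\beta\prec\gamma$ with $\beta$ equality. Let $N$ be a trace. In type~1 choose any distinct $u,v\in N$. In type~5 let $N=\{u,v\}$, where $u$ is the absorbing element of the semilattice. By Fact~\ref{fact:tct}(ii), a binary polynomial $q$ preserving $N$ restricts either to an operation depending on at most one variable or to the semilattice operation. In both cases
\begin{equation}\label{eq:local}
q(v,u)=q(u,v)\ \Longrightarrow\ q(u,v)=q(u,u).
\end{equation}

Suppose that $y=t(u,v,u)=t(u,u,v)$ differs from $x=t(u,u,u)$. Then $(x,y)\in\gamma\setminus\beta$. By Fact~\ref{fact:tct}(i), there is a unary polynomial $f$ whose range is a minimal set $U$ and such that $f(x)\neq f(y)$. The set $f(t(u,N,N))$ lies in the intersection $N'$ of $U$ with one $\gamma$-class. Since $N'$ contains $f(x)$ and $f(y)$, it is a trace. Let the polynomial $g$ map $N'$ bijectively onto $N$. Then $q(Y,Z)=g(f(t(u,Y,Z)))$ preserves $N$ and violates~\eqref{eq:local}. Hence $(u,v)$ is exclusive.
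\end{proof}

The next lemma is a form of J\'onsson's lemma familiar in tame congruence theory (cf.~\cite[Ch.~14]{HM}). We include a proof of the version we need.

\begin{lemma}\label{lem:34}
Let $\B$ be finite, and let $\beta\prec\gamma$ have type $3$ or $4$ in a finite $\alg C\in\VB$. Then $\alg C$ has a congruence $\psi$ with at most $|B|$ classes such that $\gamma\not\subseteq\psi$.
\end{lemma}
\begin{proof}
Write $\alg C=\alg D/\theta$ with $\alg D\leq\B^m$. Let $\beta'\prec\gamma'$ be the preimages of $\beta\prec\gamma$; they have the same type. Take a minimal set $U=e(D)$ and $0,1,\wedge$ as in Fact~\ref{fact:tct}(i) and (iv). Define
\[ x\mathrel{\psi'}y\quad\text{iff}\quad\text{for all unary polynomials $f$: }\ e(f(x))=1\Leftrightarrow e(f(y))=1. \]
This equivalence relation is preserved by unary polynomials, so it is a congruence. It omits $(0,1)$, so $\gamma'\not\subseteq\psi'$.

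Every congruence $\eta$ that omits $(0,1)$ is contained in $\psi'$. Otherwise $1\mathrel\eta z$ for some $z\in U\setminus\{1\}$, and then $0=0\wedge1\mathrel\eta0\wedge z=z\mathrel\eta1$. In particular $\theta\subseteq\beta'\subseteq\psi'$. Also, $0$ and $1$ differ in some coordinate, so $\psi'$ contains the kernel of a projection $\alg D\to\B$ and has at most $|B|$ classes. Take $\psi=\psi'/\theta$.
\end{proof}

A pair that is not exclusive has a term that reacts equally to two positions. If \emph{no} pair is exclusive, this can be iterated.

\begin{lemma}[Doubling]\label{lem:double}
Let $\alg E$ have no exclusive pair, let $u\neq v$ in $E$, and let $n\geq1$. There are a term $s(X;Y_1,\dots,Y_n)$ and elements $u'\neq v'$ of $E$ such that
\[ s(u;u,\dots,u)=u'\qquad\text{and}\qquad s(u;u,\dots,u,v,u,\dots,u)=v' \]
for each of the $n$ possible positions of $v$.
\end{lemma}
\begin{proof}
For $n=1$ take $s=Y_1$. Suppose $s,u',v'$ work for $n$. As $(u',v')$ is not exclusive, some term $t$ has $t(u',v',u')=t(u',u',v')\neq t(u',u',u')$. Then
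\[ t\bigl(s(X;X,\dots,X),\ s(X;Y_1,\dots,Y_n),\ s(X;Y_{n+1},\dots,Y_{2n})\bigr) \]
works for $2n$, with the elements $t(u',u',u')$ and $t(u',u',v')$. This covers all powers of two. To decrease $n$, substitute $X$ for the surplus variables.
\end{proof}

\subsection{Symmetric Elements}

\begin{theorem}\label{thm:symm}
Let $\B$ be finite, and suppose that no algebra in $\VB$ has an exclusive pair. Let $\mathfrak M$ be a non-discrete model of $\T_\B$ and $p>|B|$ a prime. Then there are $w\in M$ and a $p$-cycle $\tau$ with $\tau\cdot w=w$ and $\dom(\tau)\subseteq\supp(w)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:15}, types 1 and 5 do not occur in finite members of $\VB$. By Fact~\ref{fact:cyclic} there is a cyclic term $\kappa$ of arity $p$.

Choose $x\in M$ and $a_0\in\supp(x)$, and put $S=\supp(x)\setminus\{a_0\}$. For $a\notin S$ let $x_a=(a\ a_0)\cdot x$, where $x_{a_0}=x$. The support of $x_a$ is $S\cup\{a\}$, so these elements are distinct. If $\pi$ fixes $S$ pointwise, then
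\begin{equation}\label{eq:family}
\pi\cdot x_a=x_{\pi(a)},
\end{equation}
because $\pi\circ(a\ a_0)$ and $(\pi(a)\ a_0)$ agree on $\supp(x)$.

It suffices to find $w\in M$, a cycle $\tau=(a_1\ \cdots\ a_p)$ and an atom $b$ such that
\begin{equation}\label{eq:goal}
\tau\cdot w=w,\qquad b\notin\supp(w),\qquad (a_1\ b)\cdot w\neq w.
\end{equation}
The last two conditions give $a_1\in\supp(w)$. The first makes $\supp(w)$ invariant under $\tau$, so that it contains every $a_i$.

Fix a set $I$ of $p|B|+1$ atoms outside $S$, and let $\alg C=\Sg\{x_a\mid a\in I\}$. This is a finite member of $\VB$. Let $\gamma$ be the least congruence of $\alg C$ identifying all these generators. It is not equality, so we can choose $\beta\prec\gamma$. There are two cases.

\medskip\noindent\emph{Case 1: the type is $2$.} Since $\beta\subsetneq\gamma$, there are $a_1,b\in I$ with $(x_{a_1},x_b)\notin\beta$. Choose distinct $a_2,\dots,a_p\in I\setminus\{a_1,b\}$ and put
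\[ w=\kappa(x_{a_1},\dots,x_{a_p}). \]
Then $b\notin\supp(w)$, and $\tau\cdot w=w$ by~\eqref{eq:family} and cyclicity. Suppose that $(a_1\ b)\cdot w=w$, that is,
\[ \kappa(x_{a_1},x_{a_2},\dots,x_{a_p})=\kappa(x_b,x_{a_2},\dots,x_{a_p}). \]
All generators lie in one $\gamma$-class. So Fact~\ref{fact:tct}(iii) gives $\kappa(x_{a_1},\bar z)\mathrel\beta\kappa(x_b,\bar z)$ for every tuple $\bar z$ of generators. By cyclicity, the same replacement can be made in any argument. Making it in each argument in turn, we obtain
\[ x_{a_1}=\kappa(x_{a_1},\dots,x_{a_1})\mathrel\beta\kappa(x_b,\dots,x_b)=x_b. \]
This contradicts the choice of $a_1$ and $b$, so~\eqref{eq:goal} holds.

\medskip\noindent\emph{Case 2: the type is $3$ or $4$.} Take $\psi$ from Lemma~\ref{lem:34}, and let $h:\alg C\to\alg E=\alg C/\psi$ be the quotient map. As $|E|\leq|B|$, there are $p+1$ distinct atoms $a_2,\dots,a_p,b,d\in I$ whose generators have the same image $u$. As $\gamma\not\subseteq\psi$, there is $a_1\in I$ with $v=h(x_{a_1})\neq u$. Apply Lemma~\ref{lem:double} to $\alg E,u,v$ with $n=p$, obtaining $s,u',v'$. Put
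\[ m=s(x_d;x_{a_1},\dots,x_{a_p}),\qquad w=\kappa(m,\tau\cdot m,\dots,\tau^{p-1}\cdot m). \]
Again $\tau\cdot w=w$. Also $\supp(w)\subseteq S\cup\{d,a_1,\dots,a_p\}$, so $b\notin\supp(w)$.

By~\eqref{eq:family}, $\tau^i\cdot m$ is obtained from the expression for $m$ by rotating its last $p$ arguments. Exactly one of them has image $v$, and all other arguments have image $u$. So $\tau^i\cdot m\in C$ and $h(\tau^i\cdot m)=v'$. Applying $(a_1\ b)$ replaces $x_{a_1}$ by $x_b$, after which all arguments have image $u$. So $(a_1\ b)\cdot\tau^i\cdot m\in C$, and its image is $u'$. By idempotence of $\kappa$,
\[ h(w)=\kappa(v',\dots,v')=v'\neq u'=\kappa(u',\dots,u')=h((a_1\ b)\cdot w). \]
Thus~\eqref{eq:goal} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An exclusive pair in $\VB$ generates a finite algebra, so (vi) implies (iv) and (v) by Theorem~\ref{thm:models}. Clearly (iv) implies (iii), and each of (iv) and (v) implies (ii). If $\atom(a)\neq\atom(b)$, then $(a\ b)$ moves $\atom(a)$, so (ii) implies (i).

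If (vi) fails, Theorem~\ref{thm:symm} gives the last assertion. A non-discrete model is then not strong, and has supports of unbounded size. So (i) and (iii) fail.
\end{proof}

\section{Deciding Collapse}\label{sec:decide}

Theorem~\ref{thm:main} replaces a statement about all strong models by one about two-generated algebras. We first simplify it further for idempotent algebras, and then determine its complexity.

\subsection{Idempotent Algebras}

Call $u$ a \emph{centre} of an algebra $\alg E$ if $|E|\geq2$ and the set $(\{u\}\times E)\cup(E\times\{u\})$ is a subalgebra of $\alg E^2$. This set is a \emph{thin symmetric cross} in the terminology of Kearnes and Szendrei~\cite{KS}. A centre is inherited by every subalgebra that contains it and by every quotient, provided they have at least two elements.

\begin{theorem}\label{thm:idem}
For a finite idempotent algebra $\B$, the following are equivalent.
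\begin{enumerate}
\item $\T_\B$ does not collapse.
\item Some quotient of a subalgebra of $\B$ has a centre.
\item Some quotient of a subalgebra of $\B$ has an exclusive pair.
\end{enumerate}
\end{theorem}
\begin{proof}
If $u$ is a centre and $v\neq u$, then $(t(u,v,u),t(u,u,v))$ lies in the cross for every term $t$. If its components are equal, they equal $u=t(u,u,u)$. So (ii) implies (iii), which implies (i) by Theorem~\ref{thm:main}.

Assume (i). By Theorem~\ref{thm:main} there is an exclusive pair $(u,v)$ in $\VB$. Choose it so that $\alg E=\Sg(u,v)$ is as small as possible. We claim that $u$ is a centre of $\alg E$.

Let $y=r(u,v)\in E\setminus\{u\}$, where $r$ is a term. Applying exclusivity to the terms $t(X,r(X,Y),r(X,Z))$, and using $r(u,u)=u$, shows that $(u,y)$ is exclusive. By minimality, $\Sg(u,y)=\alg E$. Now let
\[ R=\Sg\{(u,u),(v,u),(u,v)\}=\{(t(u,v,u),t(u,u,v))\mid t\text{ a ternary term}\}. \]
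By idempotence $R$ contains the cross. Suppose that it also contains $(x,y)$ with $x,y\neq u$. The pairs $(x,u)$ and $(x,y)$ generate $\{x\}\times E$, so $(x,x)\in R$. This contradicts exclusivity and proves the claim.

It remains to move the centre into $\B$, by an argument like that of~\cite[Lemma~3.4]{KS}. Let $m$ be least such that some $\alg D/\theta$ with $\alg D\leq\B^m$ has a centre, and let $K\subsetneq D$ be the $\theta$-class that is this centre. Suppose $m\geq2$, and let $\eta$ be the kernel of the first projection.
\begin{itemize}
\item Suppose some $\eta$-class meets both $K$ and its complement. By idempotence it is a subalgebra, and it embeds in $\B^{m-1}$. Its image in $\alg D/\theta$ has a centre.
\item Otherwise $K$ is a class of $\theta\vee\eta$. Then $\alg D/(\theta\vee\eta)$ has at least two elements, so it has a centre. It is a quotient of $\alg D/\eta$, which embeds in $\B$.
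\end{itemize}
Both cases contradict minimality. Hence $m=1$.
\end{proof}

\subsection{Complexity}

The input is a finite algebra given by its operation tables; the signature is part of the input. For the lower bound we use the \emph{clone membership problem}: given a finite algebra $\alg Q$ and a unary function $h:Q\to Q$, is $h$ a term operation of $\alg Q$? This problem is EXPTIME-complete~\cite{BJS}. Freese and Valeriote~\cite{FV} use it to prove lower bounds for properties of varieties, and we borrow their idea of an operation that becomes available once $h$ has been computed.

\begin{theorem}\label{thm:complexity}
Given a finite algebra $\B$, deciding whether $\T_\B$ collapses, or equivalently whether $\vDash^s_{\T_\B}a=b$, is EXPTIME-complete. For idempotent $\B$ it is decidable in polynomial time.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Given a finite $\alg D=\Sg(u,v)$, compute
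\[ R=\Sg\{(u,u,u),(u,v,u),(u,u,v)\}\leq\alg D^3. \]
Its elements are the triples $(t(u,u,u),t(u,v,u),t(u,u,v))$. Call a congruence $\theta$ \emph{closed} if $(x,y,z)\in R$ and $y\mathrel\theta z$ imply $x\mathrel\theta z$. The image of $(u,v)$ in $\alg D/\theta$ is exclusive iff $\theta$ is closed and omits $(u,v)$. So it suffices to test the least closed congruence. We compute it from equality by repeatedly adding the required pairs and generating a congruence, which stabilises within $|D|$ rounds. The time is polynomial in $|\Sigma|\cdot|D|^{r}$, where $r\geq1$ bounds the arities.

In general, run this test on the free algebra of $\VB$ on two generators, which has at most $|B|^{|B|^2}$ elements. This decides condition (vi) of Theorem~\ref{thm:main} in exponential time. For idempotent $\B$, run it on $\Sg(u,v)$ for all $u,v\in B$. This decides condition (iii) of Theorem~\ref{thm:idem} in polynomial time.

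\smallskip\noindent\emph{Lower bound.} Let $(\alg Q,h)$ be given, with any nullary operations replaced by constant unary ones. Put
\[ B=\bigl(Q\times(Q\cup\{*\})\bigr)\cup\{\bot\}, \]
and call $i$ the \emph{index} of $(i,q)$. Define an auxiliary function on $B$ by $d(x,y,z)=z$ if $x=y$, and $d(x,y,z)=y$ otherwise. The operations of $\B$ are as follows, with one $\hat f$ for each operation $f$ of $\alg Q$. Each returns $\bot$ in all cases not listed.
\begin{align*}
\hat f((i,q_1),\dots,(i,q_k))&=(i,f(q_1,\dots,q_k))&&\text{if }q_1,\dots,q_k\in Q;\\
\tf{start}(x,y,z)&=(i,i)&&\text{if $d(x,y,z)$ has index $i$};\\
\tf{test}(x,y,z,w)&=d(x,y,z)&&\text{if $d(x,y,z)$ has index $i$ and $w=(i,h(i))$}.
\end{align*}
The tables can be computed in polynomial time.

Suppose that a term $g$ defines $h$, and let $\hat g$ be the corresponding term of $\B$. Then
\[ \tf{test}\bigl(X,Y,Z,\hat g(\tf{start}(X,Y,Z))\bigr) \]
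defines $d$. The identities $d(X,Y,X)=Y=d(X,X,Y)$ rule out exclusive pairs in $\VB$, so $\T_\B$ collapses.

Suppose that $h$ is not a term operation. For $g:Q\to Q$ write $\tilde g=((i,g(i)))_{i\in Q}$, and let $v=((i,*))_{i\in Q}$. Consider the tuples in $B^Q$ whose $i$-th entry is $\bot$ or has index $i$, for every $i$. They form a subalgebra, because $d$ always returns one of its arguments. Let $D$ consist of those among them that contain $\bot$, together with $v$ and all $\tilde g$ with $g$ a unary term operation of $\alg Q$.

Every operation maps tuples from $D$ into $D\setminus\{v\}$. To see this, suppose that the result contains no $\bot$. For $\hat f$, the arguments must have the form $\tilde g_j$, and the result is $\tilde g$ for $g=f(g_1,\dots,g_k)$. For $\tf{start}$, the result is $\widetilde{\mathrm{id}}$. For $\tf{test}$, the last argument would be $\tilde h$, which is not in $D$.

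Thus $D$ is a subalgebra with a quotient $\{u,v\}$, where $u=D\setminus\{v\}$, in which every basic operation is constantly $u$. There $t(u,v,u)=v$ only if $t$ is the variable $Y$, and $t(u,u,v)=v$ only if $t$ is $Z$. So $(u,v)$ is exclusive, and $\T_\B$ does not collapse.
\end{proof}

\section{Discussion, Applications and Future Work}\label{sec:disc}

\subsection{Familiar Theories}

\begin{corollary}
Let $\B$ be a finite algebra with a Maltsev term, or with two terms that define a lattice. Then $\T_\B$ collapses and all its orbit-finite models are finite.
\end{corollary}
\begin{proof}
Combine Example~\ref{ex:pairs} with Theorem~\ref{thm:main}.
\end{proof}

This covers exclusive-or, Boolean algebras, distributive lattices, and the theory of any finite group, ring or Heyting algebra, with arbitrary further operations. By Lemma~\ref{lem:var}, the rule $(\fix\mathbf{var})$ is unsound in every non-discrete model of these theories. Semilattices and median algebras do not collapse. The two-element median algebra has the same polynomials as the two-element lattice, so collapse is not determined by the polynomials of $\B$.

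\begin{corollary}
The theory of a finite semigroup collapses iff the semigroup is a group.
\end{corollary}
\begin{proof}
In a finite group inverses are powers, so there is a Maltsev term. Now take a finite semigroup that is not a group. If it has a proper ideal, its Rees quotient has a zero $u$ and an element $v\neq u$. Then $t(u,v,u)\neq u$ only for powers of $Y$, and $t(u,u,v)\neq u$ only for powers of $Z$, so $(u,v)$ is exclusive. Otherwise it is completely simple. Not being a group, it contains a two-element left-zero or right-zero semigroup. All term operations of the latter are projections, so its elements form an exclusive pair.
\end{proof}

Collapse is preserved when we add symbols and axioms, including axioms with atoms, binders and contexts. Suppose, for instance, that we extend a collapsing theory by a substitution operator satisfying
\[ \vdash\tf{sub}([a]a,X)=X\qquad\text{and}\qquad\vdash\tf{sub}([a]b,X)=b. \]
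In a discrete model the two left-hand sides are equal, so the singleton is the only strong model. This applies to any nominal axiomatisation of a logic that has such a substitution and whose connectives satisfy the identities of a finite lattice. To interpret such theories one needs different rules, such as those of~\cite[Section~5]{CFN} or~\cite{CFN2}.

\subsection{Counter-Examples: Beyond Finite Algebras}

Theorem~\ref{thm:models} applies to any first-order theory. The other results need the finite algebra, as the following examples show. In all of them $\abs$ is constant.

\begin{example}[Lattices]
Order $\A\cup\{\bot,\top\}$ so that the atoms are pairwise incomparable. This is a strong, infinite, orbit-finite lattice. Any $n$ elements generate a sublattice of size at most $n+2$, so its variety is locally finite, that is, all its finitely generated members are finite. Since lattices have no exclusive pairs, Theorem~\ref{thm:main} fails for locally finite varieties.
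\end{example}

\begin{example}[Groups]
The free group on $\A$ is strong, since a permutation fixes a reduced word only if it fixes each letter. But orbit-finite groups are finite~\cite{CLP}. So condition (i) of Theorem~\ref{thm:main} does not imply condition (iii) for the theory of all groups.
\end{example}

\begin{example}[Undecidability]
Collapse is undecidable for first-order theories given by finitely many axioms. Take a finitely presented semigroup $G$ with undecidable word problem, and treat its generators as constants. For words $w_1,w_2$, take as axioms associativity, the defining relations, $\tf g(w_1,X)=X$ and $\tf g(w_2,X)=w_2$. If $w_1=w_2$ in $G$, every model is a singleton. Otherwise there is a non-discrete strong model on $G+\{0\}+\A$. A product is $0$ unless both factors are in $G$, and $\tf g(x,y)$ is $y$ if $x=w_1$ and $w_2$ otherwise.
\end{example}

We leave two questions open. The first is whether $\Upsilon\vDash^s_{\T_\B}t=t'$ is decidable for arbitrary judgements when $\T_\B$ does not collapse. The second is what replaces exclusive pairs for locally finite varieties, where Lemma~\ref{lem:34} and Fact~\ref{fact:cyclic} are unavailable.

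\section{Conclusion}\label{sec:concl}

For the equational theory of a finite algebra, exclusive pairs decide whether the strong semantics of fixed-point constraints distinguishes atoms. An exclusive pair yields an infinite orbit-finite strong model, and also a strong model that represents syntax with binders over free symbols faithfully. Without one, every non-discrete model has cyclic symmetries of all large prime orders, and is therefore neither strong nor orbit-finite. Which alternative holds can be computed from the algebra.

\end{document}
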